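\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\title{\scshape The triangle density in the edge-triangle model:\\ a short proof of the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of two limit theorems of Magnanini and Passuello for the triangle density in the edge-triangle model: a strong law of large numbers off the critical curve, and exponential concentration near two values on it. The proof works for every edge parameter and every triangle parameter $\alpha\ge-4$, which includes their range $\alpha>-2$. We pass to an infinite exchangeable graph, where the chain rule for entropy reduces the problem to maximizing a function of three real variables, one for each edge of a triangle. No graphons, regularity lemma or large deviation principle are needed. In the same range of parameters, the argument also covers all other subgraph densities and the mean-field approximation of the model. As in the original theorem, the exponential rate is not explicit.
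\end{abstract}

\tableofcontents

\section{Introduction}

An exponential random graph is a Gibbs measure on graphs whose energy counts copies of a few fixed subgraphs. The basic example with clustering is the edge-triangle model \cite{Str}, in which a parameter $h$ weighs edges and a parameter $\alpha$ weighs triangles. Chatterjee and Diaconis \cite{CD} showed that for $\alpha>-2$ its limiting free energy is the maximum of a function of one variable, and that a typical sample resembles an Erd\H{o}s--R\'enyi graph whose density is a maximizer. Radin and Yin \cite{RY} showed that the maximizer is unique except on a critical curve, where there are two.

Our subject is the main result of Magnanini and Passuello on this model \cite[Thms.~3.1--3.2]{MP}, which follows work on the edge density in \cite{BCM}. For $\alpha>-2$ and off the critical curve, the triangle density converges almost surely to the cube of the maximizer. On the curve, it is close to one of the two cubes, except with probability exponentially small in the square of the number $n$ of vertices.

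The proof in \cite{MP} has two substantial inputs. The first is the large deviation principle of Chatterjee and Varadhan \cite{CV}, which rests on Szemer\'edi's regularity lemma and the theory of graph limits. The second is the solution in \cite{CD} of the resulting variational problem over graphons, by H\"older's inequality for $\alpha\ge0$ and by Euler--Lagrange equations for $|\alpha|<2$. Nonlinear large deviations \cite{CDem,El} give an alternative to the first input, and so does the entropy method of Kozma and Samotij \cite[Sec.~3]{KS}, the shortest such route known to us. These methods lead to an optimization over $\binom n2$ edge probabilities, whose near-optimizers must then still be described.

We replace both inputs by three short lemmas. Suppose that a deviation of the triangle density is not exponentially unlikely. We condition on it and take a subsequential limit, which is an exchangeable random graph on $\N$. Let $p_e$ be the conditional probability of the edge $e$ given all the other edges. The free energy is then at most the expectation of an explicit function of $(p_{12},p_{13},p_{23})$. For $\alpha\ge-4$, comparing two partial derivatives shows that this function is maximal only where its arguments are equal. So all the $p_e$ equal one maximizer of the scalar problem, and this rules out the deviation. The argument does not distinguish between the two signs of $\alpha$, or between points on and off the critical curve. Its most advanced tools are weak compactness and the martingale convergence theorem.

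Several of the ideas are borrowed. The closest argument is that of \cite[Sec.~3]{KS}, where one conditions on a rare event and bounds the entropy of the conditioned graph. There, a pigeonhole argument and Pinsker's inequality show that the edges of a triangle become nearly independent once the edges at a few vertices are revealed. Lems.~\ref{lem:product} and \ref{lem:entropy} below are a limiting form of this, free of error terms. The use of entropy bounds on exchangeable limits of Gibbs measures goes back at least to Messer and Spohn \cite{MS}, and the link between exchangeable graphs and graph limits is developed in \cite{DJ,Au}. The $L^2$ step in Lem.~\ref{lem:product} comes from the martingale proofs of the de Finetti and Aldous--Hoover theorems (see \cite{Al} and \cite[Lem.~1.3]{Ka}), although we use neither theorem. For the entropy per edge of an exchangeable graph, see also \cite[App.~D]{Ja}. What we add is the observation that these ideas together reduce the whole problem to a single triangle, where it is solved by elementary calculus (Lem.~\ref{lem:max}).

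Sec.~\ref{sec:model} defines the models and lists the elementary facts we use. Sec.~\ref{sec:results} states the results, first for the edge-triangle model and then for its mean-field approximation. Sec.~\ref{sec:proofs} contains the proofs. We do not study fluctuations or the weights of the two phases. These are considered in \cite{MP} for the mean-field approximation, and critical fluctuations of the edge-triangle model are treated in \cite{LSSX}.

\section{Models and background}\label{sec:model}

\subsection{Exponential random graphs}

Let $\cG_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. For a finite simple graph $H$, write $\cE(H)$ for its edge set and $E(H)$ for its number of edges. The \emph{homomorphism density} $t(H,G)$ is the probability that a uniformly random map from the vertices of $H$ to the vertices of $G$ sends every edge to an edge.

Fix a finite simple graph $F$ with $r\ge2$ edges, and $\alpha,h\in\R$. The reader may take $F$ to be a triangle throughout. With $K_2$ denoting a single edge, define the Hamiltonian and the Gibbs measure on $\cG_n$ by
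\begin{equation}\label{eq:model}
\cH_n(G):=n^2\Big(\frac{\alpha}{2r}\,t(F,G)+\frac h2\,t(K_2,G)\Big),
\qquad
\P_n(G):=\frac{\exp\cH_n(G)}{Z_n},
\end{equation}
where $Z_n$ is the normalizing constant. Let $I(u):=u\ln u+(1-u)\ln(1-u)$, with $0\ln0=0$. The associated scalar problem is
\begin{equation}\label{eq:scalar}
f:=\max_{0\le u\le1}g(u),\qquad g(u):=\frac{\alpha}{2r}u^r+\frac h2u-\frac12I(u).
\end{equation}
We write $C^*$ for its set of maximizers, which is nonempty and compact.

\subsection{Presentation of the models}

Let $E_n(G)$ and $T_n(G)$ count the edges and the triangles of $G\in\cG_n$. When $F$ is a triangle, $t(F,G)=6T_n(G)/n^3$ and \eqref{eq:model} is the \emph{edge-triangle model}:
\[
\cH_n(G)=\frac\alpha nT_n(G)+hE_n(G).
\]

\paragraph{Phase diagram.}
Let $r=3$. By \cite[Prop.~3.2]{RY}, there is a curve $\cM^{rs}$ in the region $\alpha>27/8$, $h<\ln2-3/2$ on which $C^*=\{u_1^*,u_2^*\}$ has two points, and at every other $(\alpha,h)\in\R^2$ the set $C^*=\{u_0^*\}$ has one point. This fact about the function $g$ serves only to name the two cases in the statements below.

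\paragraph{Mean-field approximation.}
The approximation studied in \cite{BCM,MP} replaces $T_n$ in the Hamiltonian by $\bar T_n:=4E_n^3/(3n^3)$. It is also an instance of \eqref{eq:model} with $r=3$. Indeed, if $F$ consists of three disjoint edges, then
\begin{equation}\label{eq:matching}
t(F,G)=\Big(\frac{2E_n(G)}{n^2}\Big)^3=\frac{6\bar T_n(G)}{n^3}.
\end{equation}

\subsection{Notation and preliminaries}

A random graph on $V=[n]$ or $V=\N$ is a family $Y=(Y_e)$ of $\{0,1\}$-valued random variables indexed by the two-element subsets $e$ of $V$, which we call \emph{pairs}. It is \emph{exchangeable} if $(Y_{\pi(e)})_e$ has the law of $Y$ for every injection $\pi:V\to V$. If $Y$ is exchangeable on $[n]$ and $H$ is a graph on $[k]$ with $k\le n$, then
\begin{equation}\label{eq:sampling}
\Big|\,\E\,t(H,Y)-\E\prod_{e\in\cE(H)}Y_e\,\Big|\le\frac1n\binom k2,
\end{equation}
because the right side bounds the probability that a random map $[k]\to[n]$ is not injective.

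We write $S(\cdot)$ and $S(\cdot\mid\cdot)$ for the Shannon entropy and conditional entropy of random variables with values in fixed finite sets. Both are continuous functions of the joint law. We use the chain rule and the fact that further conditioning cannot increase entropy \cite[Chap.~2]{CT}. If $\xi$ is $\{0,1\}$-valued, then by definition
\begin{equation}\label{eq:binary}
S(\xi\mid\eta)=-\E\,I\big(\E[\xi\mid\eta]\big)\in[0,\ln2].
\end{equation}
Finally, since $\cH_n(G)=\ln Z_n+\ln\P_n(G)$, any random graph $Y$ on $[n]$ with law $\nu$ satisfies
\begin{equation}\label{eq:gibbs}
\ln Z_n=\E\,\cH_n(Y)+S(Y)+\sum_{G\in\cG_n}\nu(G)\ln\frac{\nu(G)}{\P_n(G)}.
\end{equation}
The last sum is nonnegative by Jensen's inequality. It equals $-\ln\P_n(B)$ when $\nu=\P_n(\,\cdot\mid B)$.

\section{Main results}\label{sec:results}

\subsection{Edge-triangle model}

\begin{theorem}[SLLN for $T_n$]\label{thm:slln}
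Let $F$ be a triangle, $\alpha\ge-4$ and $(\alpha,h)\notin\cM^{rs}$. Let $(G_n)_{n\ge1}$ be random graphs on one probability space, with $G_n$ distributed according to $\P_n$. Then
\[
\frac{6T_n(G_n)}{n^3}\xrightarrow{\ \mathrm{a.s.}\ }(u_0^*)^3\qquad\text{as }n\to\infty.
\]
\end{theorem}

The joint law of the $G_n$ is arbitrary, and the critical point $(27/8,\ln2-3/2)$ is included.

\begin{theorem}[Concentration on the critical curve]\label{thm:curve}
Let $F$ be a triangle and $(\alpha,h)\in\cM^{rs}$. For every $\varepsilon>0$ there is $\tau=\tau(\varepsilon;\alpha,h)>0$ such that, for all large $n$,
\[
\P_n\Big(\min_{i=1,2}\Big|\frac{6T_n}{n^3}-(u_i^*)^3\Big|<\varepsilon\Big)\ge1-\exp(-\tau n^2).
\]
\end{theorem}

\paragraph{Generalization to arbitrary subgraphs.}
Both theorems follow from the next statement, in which neither the graph $F$ in the Hamiltonian nor the observed graph $H$ has to be a triangle.

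\begin{theorem}\label{thm:general}
Let $F$ have $r\ge2$ edges, and let $\alpha\ge-4$ and $h\in\R$. Then $n^{-2}\ln Z_n\to f$. Moreover, for every finite simple graph $H$ and every $\varepsilon>0$ there is $\tau=\tau(\varepsilon,H;F,\alpha,h)>0$ such that, for all large $n$,
\begin{equation}\label{eq:main}
\P_n\Big(\min_{u\in C^*}\big|t(H,G)-u^{E(H)}\big|\ge\varepsilon\Big)\le\exp(-\tau n^2).
\end{equation}
\end{theorem}

\begin{remark}
When $F$ is a triangle, Thm.~\ref{thm:general} yields Thms.~3.1--3.4 of \cite{MP}. For general $F$ and $\alpha>-4/(r-1)$ its conclusion is known, as a consequence of \cite[Thms.~3.2, 4.1 and 6.2]{CD}. We do not claim that the bound $-4$ is optimal.
\end{remark}

\subsection{Mean-field approximation}

The strong law of \cite[Thm.~3.5]{MP} needs no separate argument.

\begin{corollary}\label{cor:mf}
Under the same assumptions on $(\alpha,h)$, Thms.~\ref{thm:slln} and \ref{thm:curve} hold for the mean-field approximation, with $\bar T_n$ in place of $T_n$.
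\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Key results on exchangeable graphs}

Let $X$ be an exchangeable random graph on $\N$. For each pair $e$ set
\[
\cF_e:=\sigma(X_{e'}:e'\ne e),\qquad p_e:=\E[X_e\mid\cF_e].
\]
Permuting the vertices of $X$ permutes the $p_e$ in the same way. Hence the law of the family $(p_e)$ is invariant under permutations of $\N$. The next two lemmas control the energy and the entropy in terms of this family.

\begin{lemma}\label{lem:product}
For every $k$ and every graph $H$ on $[k]$,
\[
\E\prod_{e\in\cE(H)}X_e=\E\prod_{e\in\cE(H)}p_e.
\]
\end{lemma}

\begin{proof}
Fix a pair $e\subset[k]$, and let
\[
V:=e\cup\{k+1,k+2,\dots\},\qquad q_e:=\E[X_e\mid X_{e'}:e'\subset V,\ e'\ne e].
\]
Exchangeability, applied to a bijection $\N\to V$ that fixes both vertices of $e$, shows that $q_e$ and $p_e$ have the same law. By the tower property, $q_e$ is also a conditional expectation of $p_e$. Therefore
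\[
\E\big[(p_e-q_e)^2\big]=\E[p_e^2]-\E[q_e^2]=0.
\]
Since $V\cap[k]=e$, we may thus take each $p_e$ with $e\subset[k]$ to be a function of the variables $X_{e'}$ with $e'\not\subset[k]$.

It follows that, for distinct pairs $e,e'\subset[k]$, both $X_{e'}$ and $p_{e'}$ are $\cF_e$-measurable. We can now replace the factors $X_e$ by $p_e$ one at a time. At each step all the other factors are $\cF_e$-measurable, so the expectation does not change.
\end{proof}

For exchangeable random graphs $X^{(n)}$ on $[n]$, with $n\to\infty$ along some sequence, we write $X^{(n)}\Rightarrow X$ if for every $m$ the restriction of $X^{(n)}$ to $[m]$ converges in law to that of $X$. Such a limit always exists along a subsequence, because a countable product of copies of $\{0,1\}$ is compact and metrizable. The limit is exchangeable, because an injection $[m]\to\N$ extends to a permutation of $[n]$ for all large $n$.

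\begin{lemma}\label{lem:entropy}
If $X^{(n)}\Rightarrow X$, then $\displaystyle\limsup_n\frac{S(X^{(n)})}{n^2}\le-\frac12\,\E\,I(p_{12})$.
\end{lemma}

\begin{proof}
For $m\ge3$ let $s_m(Y):=S\big(Y_{12}\mid Y_e:e\subset[m],\ e\ne\{1,2\}\big)$. Expand $S(X^{(n)})$ by the chain rule, listing the pairs $\{i,j\}$, $i<j$, in lexicographic order. If $i>m-2$, then every other pair inside $[m-2]\cup\{i,j\}$ comes before $\{i,j\}$. Dropping the rest of the conditioning and using exchangeability, we see that the term of $\{i,j\}$ is at most $s_m(X^{(n)})$. Fewer than $mn$ pairs have $i\le m-2$, so
\[
S(X^{(n)})\le\frac{n^2}{2}\,s_m(X^{(n)})+mn\ln2.
\]
Hence the upper limit in the statement is at most $s_m(X)/2$, for every $m$. As $m\to\infty$, the martingale $\E[X_{12}\mid X_e:e\subset[m],\ e\ne\{1,2\}]$ converges almost surely to $p_{12}$. By \eqref{eq:binary} and bounded convergence, $s_m(X)\to-\E\,I(p_{12})$.
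\end{proof}

\subsection{Free energy of a single subgraph}

Assign one variable to each edge of $F$, and define on $[0,1]^r$ the continuous function
\[
\Phi(y_1,\dots,y_r):=\frac1{2r}\Big(\alpha\,y_1\cdots y_r+\sum_{i=1}^r\big(hy_i-I(y_i)\big)\Big).
\]

\begin{lemma}\label{lem:max}
If $\alpha\ge-4$, then $\max\Phi=f$, and the maximizers of $\Phi$ are the points $(u,\dots,u)$ with $u\in C^*$.
\end{lemma}

\begin{proof}
Let $y$ be a maximizer. It lies in $(0,1)^r$, because $I'(x)=\ln\frac{x}{1-x}$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Put $c:=y_3\cdots y_r\in(0,1]$, with $c=1$ if $r=2$. The first two partial derivatives of $\Phi$ vanish at $y$, that is, $I'(y_1)=h+\alpha cy_2$ and $I'(y_2)=h+\alpha cy_1$. Hence
\[
I'(y_1)+\alpha cy_1=I'(y_2)+\alpha cy_2.
\]
The function $x\mapsto I'(x)+\alpha cx$ is strictly increasing, since $\alpha c\ge-4$ and $I''(x)=\frac1{x(1-x)}>4$ for $x\ne\frac12$. So $y_1=y_2$, and by symmetry all the coordinates of $y$ agree. Finally, $\Phi(u,\dots,u)=g(u)$.
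\end{proof}

\subsection{Exponential convergence}

We first identify the limit of the model conditioned on an event that is not exponentially rare.

\begin{proposition}\label{prop:limit}
Let $\alpha\ge-4$. Let $B_n\subset\cG_n$ be invariant under relabeling of the vertices, with $\ln\P_n(B_n)=o(n^2)$ along some sequence $n\to\infty$. Let $X^{(n)}$ have law $\P_n(\,\cdot\mid B_n)$. Then along a subsequence $n^{-2}\ln Z_n\to f$, and there is a random variable $U$ with values in $C^*$ such that
\[
t(H,X^{(n)})\xrightarrow{\ \mathrm d\ }U^{E(H)}\qquad\text{for every finite simple graph }H.
\]
\end{proposition}

\begin{proof}
Each $X^{(n)}$ is exchangeable, so we may pass to a subsequence along which $X^{(n)}\Rightarrow X$.

Apply \eqref{eq:gibbs} first to the Erd\H{o}s--R\'enyi graph with edge probability $u\in C^*$, whose entropy is $-\binom n2I(u)$. By \eqref{eq:sampling}, this gives
\begin{equation}\label{eq:lower}
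\liminf_n\frac{\ln Z_n}{n^2}\ge g(u)=f.
\end{equation}
Applied to $X^{(n)}$, the same identity gives $\ln Z_n=\E\,\cH_n(X^{(n)})+S(X^{(n)})+o(n^2)$. Label the vertices of $F$ by $1,2,\dots$, and let $e_1,\dots,e_r$ be its edges. By \eqref{eq:sampling} and Lems.~\ref{lem:product} and \ref{lem:entropy},
\begin{equation}\label{eq:upper}
\limsup_n\frac{\ln Z_n}{n^2}
\le\E\Big[\frac{\alpha}{2r}\,p_{e_1}\cdots p_{e_r}+\frac h2\,p_{12}-\frac12I(p_{12})\Big]
=\E\,\Phi(p_{e_1},\dots,p_{e_r}),
\end{equation}
where the equality holds because all the $p_e$ have the same law. By Lem.~\ref{lem:max}, $\Phi\le f$. So \eqref{eq:lower} and \eqref{eq:upper} force $n^{-2}\ln Z_n\to f$ and $\Phi(p_{e_1},\dots,p_{e_r})=f$ almost surely. By Lem.~\ref{lem:max} again,
\[
U:=p_{e_1}=p_{e_2}\in C^*\qquad\text{almost surely.}
\]

Symmetry extends this equality to all pairs. Transpose a vertex of $e_1\setminus e_2$ with a vertex outside $e_1\cup e_2$. This fixes $e_2$ and sends $e_1$ to a pair $e'$ that shares exactly one vertex with $e_1$. Hence $p_{e'}=p_{e_2}=p_{e_1}$ almost surely. By permutation invariance, $p$ almost surely takes the same value on any two pairs that share a vertex. Any two disjoint pairs both meet a third one, so almost surely $p_e=U$ for all $e$.

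For each $j\ge1$, $t(H,G)^j$ is the homomorphism density of the disjoint union of $j$ copies of $H$. So \eqref{eq:sampling} and Lem.~\ref{lem:product} give
\[
\E\big[t(H,X^{(n)})^j\big]\longrightarrow\E\big[U^{jE(H)}\big].
\]
For random variables in $[0,1]$, convergence of all moments implies convergence in law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Prop.~\ref{prop:limit} with $B_n=\cG_n$, every subsequence of $n^{-2}\ln Z_n$ has a further subsequence that tends to $f$. This proves the first claim.

Now let $\varphi(x):=\min_{u\in C^*}|x-u^{E(H)}|$, a continuous function on $[0,1]$, and let
\[
B_n:=\{G\in\cG_n:\varphi(t(H,G))\ge\varepsilon\}.
\]
These sets are invariant under relabeling. If no $\tau>0$ satisfies \eqref{eq:main} for all large $n$, then there are $n_1<n_2<\cdots$ with $\P_{n_j}(B_{n_j})>\exp(-n_j^2/j)$. Prop.~\ref{prop:limit} applies along this sequence. Since $X^{(n)}\in B_n$, along a subsequence we obtain
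\[
\varepsilon\le\E\,\varphi\big(t(H,X^{(n)})\big)\longrightarrow\E\,\varphi\big(U^{E(H)}\big)=0,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
This is \eqref{eq:main} with $F$ and $H$ both triangles and $C^*=\{u_1^*,u_2^*\}$.
\end{proof}

\subsection{SLLN}

\begin{proof}[Proof of Theorem~\ref{thm:slln}]
Here $C^*=\{u_0^*\}$, and the right side of \eqref{eq:main} is summable in $n$. The first Borel--Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives $t(H,G_n)\to(u_0^*)^{E(H)}$ almost surely for every $H$. Take $H$ to be a triangle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mf}]
In the last two proofs, let $F$ and $H$ both consist of three disjoint edges, and use \eqref{eq:matching}. The set $C^*$ is unchanged, because \eqref{eq:scalar} depends on $F$ only through $r=3$.
\end{proof}

\begin{thebibliography}{99}

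\bibitem{Al} D.~J. Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Math. 1117, Springer, 1985.

\bibitem{Au} T. Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. \emph{Probab. Surv.} 5 (2008), 80--145.

\bibitem{BCM} A. Bianchi, F. Collet and E. Magnanini. Limit theorems for exponential random graphs. \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{CDem} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299 (2016), 396--450.

\bibitem{CD} S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41 (2013), 2428--2461.

\bibitem{CV} S. Chatterjee and S.~R.~S. Varadhan. The large deviation principle for the Erd\H{o}s--R\'enyi random graph. \emph{European J. Combin.} 32 (2011), 1000--1017.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

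\bibitem{DJ} P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. \emph{Rend. Mat. Appl. (7)} 28 (2008), 33--61.

\bibitem{El} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28 (2018), 1548--1596.

\bibitem{Ja} S. Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. NYJM Monographs 4, 2013.

\bibitem{Ka} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{KS} G. Kozma and W. Samotij. Lower tails via relative entropy. \emph{Ann. Probab.} 51 (2023). arXiv:2104.04850.

\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Critical fluctuations in the edge--triangle exponential random graph models. arXiv:2610.41781, 2026.

\bibitem{MP} E. Magnanini and G. Passuello. Statistics for the triangle density in ERGM and its mean-field approximation. arXiv:2404.10106, version of April 2024.

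\bibitem{MS} J. Messer and H. Spohn. Statistical mechanics of the isothermal Lane--Emden equation. \emph{J. Stat. Phys.} 29 (1982), 561--578.

\bibitem{RY} C. Radin and M. Yin. Phase transitions in exponential random graphs. \emph{Ann. Appl. Probab.} 23 (2013), 2458--2471.

\bibitem{Str} D. Strauss. On a general class of models for interaction. \emph{SIAM Rev.} 28 (1986), 513--527.

\end{thebibliography}

\end{document}
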